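# Non-additive Security Games with a Constant Number of Attacker Resources: A Short Proof of the Oracle Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shroff study security games in which utilities are arbitrary set functions and the attacker strikes at most a constant number of targets. Their main theorem states that the defender's equilibrium strategy in the zero-sum game can be computed in polynomial time if and only if a combinatorial problem, the defender oracle problem, can be solved in polynomial time. We give a short proof in their model. The key step is that one explicit game rounds a fractional point to a pure strategy. Beyond textbook linear programming, the only tool is the reduction from optimization to separation. The proof covers unrestricted utilities, as well as utilities supported in any family closed under subsets, and it extends to strong Stackelberg equilibria. It also closes a gap in the original converse. For a prescribed support that is not closed under subsets, we show that the converse can fail unless P = NP.

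## 1. Introduction

A defender who cannot guard every target has to randomize, and a *security game* tells her how. Her feasible allocations are usually exponentially many, so algorithms for these games rely on a subroutine that optimizes over allocations. A basic question is *whether solving the game is exactly as hard as this subroutine*.

Wang and Shroff [1, Theorem 6] answer yes for zero-sum games with non-additive utilities and a constant number of attacker resources. This paper gives a short proof of their theorem.

### 1.1 Motivation

Going from the subroutine to an equilibrium is a routine use of the ellipsoid method. The difficulty lies in the converse.

Section 4.1 of [1] argues that an algorithm for the equilibrium linear program yields a separation oracle for its feasible region. However, the equivalence of optimization and separation requires an algorithm for *every* linear objective over that region. An equilibrium solver minimizes only one objective, the attacker's payoff. A proof must therefore explain how an arbitrary objective can be encoded in the utilities, and the form of the payoffs restricts such encodings.

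**Example 1.** If only one target can be attacked, the payoff of each attack can be shifted by its own constant. A single game can then test a separate coverage threshold at every target. Now allow the attack $\{1,2\}$. When exactly one of its targets is defended, its payoff is already fixed by the utilities of $\{1\}$ and $\{2\}$. The pair thus has no constant of its own to serve as a threshold.

We use a ratio in place of a threshold. The probability that a set is fully defended is compared with the probability that it is fully undefended.

### 1.2 Related Works

One line of work relates equilibria to combinatorial optimization. Xu [2] proves the equivalence for one attacker resource and nonnegative weights. He points out the difficulty of the single objective and overcomes it by turning the equilibrium solver into a membership oracle. Our converse follows this plan. Wang, Liu and Shroff [3] treat non-additive games in which the defender has a cardinality constraint, and [1] allows any defender strategy space. The Möbius expansion in Section 3 comes from these two papers. We know of no other proof in the generality of [1].

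A second line concerns oracles for convex sets, as developed by Grötschel, Lovász and Schrijver [4]. Our Lemma 2 is the argument of Carr and Vempala [5], who turn a rounding algorithm into a convex decomposition. General reductions from optimization to membership are due to Yudin and Nemirovski (see [4, Section 4.3]) and to Lee, Sidford and Vempala [6]. We do not invoke them, but Lemma 4 shares with [6] the idea of finding a normal vector at a perturbed boundary point. The reduction in Section 4.1 is standard and appears in [2].

### 1.3 Our Results

The converse comes down to two questions.

- How can a security game express an arbitrary objective of the oracle problem?
- How can a separating hyperplane be found when the solver reports only the defender's strategy?

We work throughout in the model of [1], with a constant number of attacker resources. (1) We answer the first question with an explicit game (Lemma 1), which is the main new ingredient. (2) We answer the second by reading a facet off the pure strategies in a decomposition (Lemmas 2–4). This proves the equivalence for unrestricted utilities and for every support closed under subsets (Theorem 2). (3) We deduce the Stackelberg version [1, Theorem 7] under the same conditions (Theorem 3). (4) We show that closure under subsets cannot be dropped unless P = NP (Theorem 4). The separate result of [1] on Nash equilibria of additive non-zero-sum games is not considered here.

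**Table 1: Ingredients of the two proofs, apart from textbook facts**

| | Proof in [1] | This proof |
|---|---|---|
| Representation | Matrix factorization, projected polytopes, two vertex mapping algorithms | Identities (1) and (2) |
| Auxiliary statements | Nine lemmas and two theorems | Four lemmas |
| Cited tools | Separation ⇔ optimization, convex decomposition, a bound on equilibrium supports | Separation ⇒ optimization |
| From one objective to all | Not addressed | Proved |

Sections 2 and 3 set up the model, and Section 4 proves the equivalence. Section 5 treats Stackelberg equilibria, Section 6 discusses the hypotheses, and Section 7 concludes. Proofs not given in the text are in the Appendix.

## 2. Model and Preliminary

### 2.1 Problem Description

**Players and strategies:** There are $n$ targets and a constant $c$. The attacker picks a set from $\mathcal A=\{A\subseteq[n]:|A|\le c\}$. The defender picks a set from an arbitrary nonempty family $\mathcal D\subseteq 2^{[n]}$. A mixed strategy is given as a list of pure strategies with positive probabilities.

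**Payoff structure:** The players have benefit functions $B_a,B_d$ and loss functions $L_a,L_d$. As in [1], $B_a(A)>L_a(A)$ and $B_d(A)>L_d(A)$ for every $A\in\mathcal A$, including the empty set. The payoffs are
$$M^a(A,D)=B_a(A\setminus D)+L_a(A\cap D),\qquad M^d(A,D)=L_d(A\setminus D)+B_d(A\cap D),$$
extended to mixed strategies by expectation. In a zero-sum game, $L_d=-B_a$ and $B_d=-L_a$.

**Solution concepts:** In a zero-sum game, a defender's *Nash equilibrium (NE) strategy* is a mixed strategy $q$ minimizing $\max_A M^a(A,q)$. In a general game, a *strong Stackelberg equilibrium (SSE) strategy* maximizes the defender's payoff when the attacker best responds and breaks ties in her favor. The two notions coincide in zero-sum games.

**Complexity:** All data are rational, and "polynomial" means polynomial in $n$ and the bit length of the input. Our reductions are deterministic and access $\mathcal D$ only through the stated oracle.

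**Definition 1.** *(Common utility and support)* The common utilities of a set function $B$ are the numbers $b_V$ defined recursively by $B(U)=\sum_{V\subseteq U}b_V$ for $U\in\mathcal A$. A game is *supported in* $S\subseteq\mathcal A$ if the common utilities of its four functions vanish outside $S$.

Every game is supported in $\mathcal A$. Since $B_a(\emptyset)>L_a(\emptyset)$, we always take $\emptyset\in S$. We write $\bar S$ for the family of all subsets of members of $S$.

### 2.2 Preliminaries

A *separation oracle* for a polyhedron $P$ takes a rational point. It either confirms that the point lies in $P$, or returns an inequality that holds on $P$ and fails at the point.

**Theorem 1.** *(Optimization from separation [4, Theorem 6.4.9])* Let $P\subseteq\mathbb R^m$ be a polyhedron, of any dimension, that can be described by linear inequalities of bit length at most $\varphi$ each. Given $m$, $\varphi$, a rational linear objective and a separation oracle for $P$, a deterministic oracle-polynomial algorithm finds an optimal point or reports that the problem is infeasible or unbounded.

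**Remark 1.** Suppose the oracle only returns inequalities from such a description of $P$. Then the run is also a correct run for any subsystem containing the polynomially many inequalities that were returned. That subsystem therefore has the same optimal value, and it is infeasible if $P$ is empty.

## 3. The Compact Representation

Let $x_V(D)=\mathbb 1\{V\subseteq D\}$ and $y_V(D)=\mathbb 1\{V\cap D=\emptyset\}$. If $b_V$ and $l_V$ are the common utilities of $B_a$ and $L_a$, Definition 1 gives
$$M^a(A,D)=\sum_{V\subseteq A}\big(b_V\,y_V(D)+l_V\,x_V(D)\big).\tag{1}$$
The payoff $M^d$ has the same form. By inclusion–exclusion,
$$y_V=\sum_{U\subseteq V}(-1)^{|U|}x_U.\tag{2}$$

Conversely, any choice of coefficients in (1) gives the payoff of a zero-sum security game. Indeed, adding a large constant to $b_\emptyset$ and subtracting it from $l_\emptyset$ ensures $B_a>L_a$ and changes no payoff.

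## 4. The Zero-sum Security Game and the Defender Oracle

**Definition 2.** *(Defender oracle problem)* The problem $\mathrm{DOP}(S)$ is as follows: given rational weights $w_V,w'_V$ of any sign, find $D\in\mathcal D$ minimizing
$$\sum_{V\in S}\big(w_V\,y_V(D)+w'_V\,x_V(D)\big).$$

This is the problem of [1], stated there as optimization over the vectors $(y_V(D),x_V(D))_{V\in S}$.

**Theorem 2.** *(NE computation and DOP)* Let $c$ be a constant, let $\mathcal D$ be any nonempty family, and let $\emptyset\in S\subseteq\mathcal A$.

(a) Given an oracle for $\mathrm{DOP}(S)$, a defender's NE strategy of any zero-sum game supported in $S$ can be computed in polynomial time.

(b) Given an oracle that returns a defender's NE strategy of any zero-sum game supported in $\bar S$, the problem $\mathrm{DOP}(S)$ can be solved in polynomial time.

In particular, for unrestricted utilities ($S=\mathcal A$), and more generally whenever $S=\bar S$, one problem has a polynomial time algorithm if and only if the other does.

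### 4.1 Reduction from Equilibrium Computation to DOP

The value of the game is the optimum of the attacker's program
$$\max\Big\{u:\ p\ge0,\ \ \sum_{A}p_A=1,\ \ u\le M^a(p,D)\ \text{ for all }D\in\mathcal D\Big\}.$$
We check the constraints on $p$ directly. By (1), minimizing $M^a(p,D)$ over $D$ is an instance of $\mathrm{DOP}(S)$, so we can also separate the remaining constraints.

Theorem 1 and Remark 1 now yield a polynomial-size family $F\subseteq\mathcal D$ such that restricting the defender to $F$ leaves the value unchanged. Her optimal strategy in this explicit matrix game is an NE strategy of the full game. This proves (a). ∎

### 4.2 Reduction from DOP to Equilibrium Computation

Replace $S$ by $\bar S$. By (2), the objective is then a linear combination of the functions $x_V$ with $V\in S$.

We first remove the sets that can never be fully defended. For each $V\in S$, solve the game with payoff
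$$|A\cap V|-\mathbb 1\{V\subseteq A\cap D\}.$$
Since $x_{\{i\}}+y_{\{i\}}=1$, this payoff has the form (1) and is supported in $S$. The best attack against $q$ earns $|V|-\Pr_q[V\subseteq D]$. So if any member of $\mathcal D$ contains $V$, the returned strategy lists one, which we call $D_V$. Otherwise $x_V$ vanishes on $\mathcal D$, and we delete $V$ from $S$ and from the objective. The remaining family $S$ is still closed under subsets.

List $S=\{V_1,\dots,V_m\}$ in order of nondecreasing size, and put
$$\mathbf x(D)=(x_V(D))_{V\in S}\in\{0,1\}^m,\qquad C=\operatorname{cone}\{\mathbf x(D):D\in\mathcal D\}.$$
We regard $x_V$ as a coordinate on $\mathbb R^m$, and $y_V$ as the linear form (2). For a linear form $f$ we abbreviate $f(\mathbf x(D))$ to $f(D)$. The algorithms in the next four lemmas run in polynomial time with the equilibrium oracle.

**Lemma 1.** *(Rounding)* Given a point $\mathbf z\in C$ and a linear form $f$ with $f(\mathbf z)<0$, one equilibrium computation finds $D\in\mathcal D$ with $f(D)<0$.

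The proof builds a game whose rows add up to $f$ and are all negative at $\mathbf z$. An optimal defense must then make every row negative, and hence also their sum. Farkas' lemma turns this rounding procedure into a membership test.

**Lemma 2.** *(Decomposition)* Given $\mathbf z$, we can decide whether $\mathbf z\in C$ and, if so, write $\mathbf z$ as a nonnegative combination of vectors $\mathbf x(D)$ for explicitly listed $D\in\mathcal D$.

The cone need not be full-dimensional, so we next find its span, one coordinate at a time.

**Lemma 3.** *(Basis)* We can find a basis of $\operatorname{span}C$ consisting of vectors $\mathbf x(D)$.

Within this span, a generic ray enters $C$ through a facet, and the strategies that decompose the entry point determine that facet.

**Lemma 4.** *(Separation)* Given $\mathbf z\notin C$, we can find a linear form $h$ with $h\ge0$ on $C$ and $h(\mathbf z)<0$.

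The convex hull of the vectors $\mathbf x(D)$ is $P=\{\mathbf z\in C:x_\emptyset(\mathbf z)=1\}$. As a 0/1 polytope, it is described by inequalities of polynomial bit length. Lemmas 2 and 4 give a separation oracle for $P$, so Theorem 1 finds a point of $P$ minimizing the objective. Decompose this point by Lemma 2. Every strategy with a positive coefficient solves the DOP. This proves (b). ∎

## 5. Non-zero-sum Security Game

**Theorem 3.** *(SSE and DOP)* Under the assumptions of Theorem 2, computing an SSE strategy for games supported in $S$ reduces to $\mathrm{DOP}(S)$ in polynomial time. Conversely, $\mathrm{DOP}(S)$ reduces in polynomial time to computing an SSE strategy for games supported in $\bar S$.

The second statement follows from Theorem 2(b), because zero-sum games are a special case. The first applies the argument of Section 4.1 to the linear programs of Conitzer and Sandholm [7].

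## 6. Consequences and Limits

### 6.1 The Oracle as Pseudo-Boolean Optimization

When $S=\bar S$, identity (2) shows that $\mathrm{DOP}(S)$ is the problem of optimizing a polynomial $\sum_{V\in S}w_V\prod_{i\in V}\xi_i$ over the incidence vectors $\xi$ of $\mathcal D$. This recovers [1, Theorem 9] for such $S$. With unrestricted utilities, zero-sum NE computation and SSE computation are thus both equivalent to optimizing polynomials of degree at most $c$ over $\mathcal D$.

### 6.2 The Role of the Hypotheses

One might read [1, Theorem 6] as also claiming Theorem 2(b) with an arbitrary prescribed support $S$ in place of $\bar S$. That reading is false unless P = NP.

**Theorem 4.** *(Closure under subsets is needed)* For $c=4$ there is a class of pairs $(\mathcal D,S)$, with $S$ containing the empty set and all singletons, on which $\mathrm{DOP}(S)$ is NP-hard, while a defender's NE strategy of every zero-sum game supported in $S$ can be computed in polynomial time.

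**Remark 2.** Section 3 uses the fact that the model of [1] does not normalize the utilities at the empty set. Some such freedom is necessary. Suppose we required $B_a(\emptyset)=L_a(\emptyset)=0$, with $B_a>L_a$ elsewhere. Then $[n]$ would be an NE strategy of every zero-sum game, both for $\mathcal D=\{[n]\}$ and for $\mathcal D=\{\emptyset,[n]\}$. No oracle reduction could distinguish these two families, although the DOP does.

## 7. Conclusions and Future Work

An equilibrium solver for non-additive security games is a rounding algorithm, and the equivalence with the defender oracle follows from this by linear programming. Our converse nests two runs of the ellipsoid method, and we have not tried to reduce the number of games it solves. It would be interesting to know how few games suffice, and which supports that are not closed under subsets still satisfy the equivalence.

## Appendix

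## A. Lemmas in Section 4

### A.1 Proof of Lemma 1

Let $\delta_V=y_V-(-1)^{|V|}x_V$. Assume first that $\delta_V(\mathbf z)\neq0$ for every nonempty $V\in S$. Define linear forms
$$\psi_\emptyset=x_\emptyset,\qquad \psi_V=y_V(\mathbf z)\,x_V-x_V(\mathbf z)\,y_V\quad(V\ne\emptyset).$$
By (2), for $V\neq\emptyset$ the form $\psi_V$ equals $\delta_V(\mathbf z)\,x_V$ plus a combination of the $x_U$ with $U\subsetneq V$. We can therefore solve a triangular system to write $f=\sum_{V\in S}\alpha_V\psi_V$.

Let $n_V\ge1$ be the number of attacks containing $V$, and consider the game whose row for attack $A$ is
$$M_A=\sum_{V\in S,\ V\subseteq A}\frac{\alpha_V}{n_V}\,\psi_V .$$
This game has the form (1) and is supported in $S$. Each $\psi_V$ occurs in $n_V$ rows, and $\psi_V(\mathbf z)=0$ for $V\neq\emptyset$. Hence
$$\sum_{A\in\mathcal A}M_A=f,\qquad M_A(\mathbf z)=\frac{f(\mathbf z)}{|\mathcal A|}<0\quad\text{for all }A.$$
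As a nonzero point of $C$, $\mathbf z$ is a positive multiple of the mean of $\mathbf x(D)$ under some mixed strategy. So the value of the game is negative. Under the NE strategy $q$, every $M_A$ then has negative mean, and so does their sum $f$. Thus some $D$ listed in $q$ has $f(D)<0$.

It remains to arrange the assumption. Scale $\mathbf z$ and $f$ to be integral, and put
$$\mathbf s=\sum_{j=1}^m2^j\,\mathbf x(D_{V_j}),\qquad N=2^{m+1}\|f\|_1 .$$
For $V\neq\emptyset$, the form $\delta_V$ takes values in $\{0,\pm1\}$ on pure strategies and is nonzero on $D_V$. Hence $0<|\delta_V(\mathbf s)|<N$. Also $|f(\mathbf s)|<N$. So at the point $N\mathbf z+\mathbf s\in C$, the form $f$ is negative and all these $\delta_V$ are nonzero. Use this point in place of $\mathbf z$. ∎

### A.2 Proof of Lemma 2

We may assume $\mathbf z\ne0$. By Farkas' lemma, $\mathbf z\in C$ if and only if the following system in the unknown form $f$ is infeasible:
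$$f(\mathbf z)\le-1,\qquad f(D)\ge0\quad\text{for all }D\in\mathcal D.$$
Apply Theorem 1 to this system. If a queried $f$ violates the first inequality, return that inequality. Otherwise run the procedure of Lemma 1, whose game is defined whether or not $\mathbf z\in C$. If it finds $D$ with $f(D)<0$, return the inequality of $D$. If it does not, then $\mathbf z\notin C$ by Lemma 1, and we stop.

All returned answers are correct, so the run takes polynomial time and, unless it is stopped, decides feasibility. If the system is infeasible, Remark 1 and Farkas' lemma place $\mathbf z$ in the cone of the returned vectors $\mathbf x(D)$. An explicit linear program then finds the coefficients. ∎

### A.3 Proof of Lemma 3

Let $\mathbf x_k(D)$ and $C_k$ be the projections of $\mathbf x(D)$ and $C$ to the first $k$ coordinates. The family $\{V_1,\dots,V_k\}$ is closed under subsets, so Lemma 2 applies to $C_k$. For $k=1,\dots,m$ we maintain a family $F\subseteq\mathcal D$ such that $\mathbf x_k(F)$ is a basis of $\operatorname{span}C_k$. For $k=1$, take $F=\{D_\emptyset\}$.

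Suppose $F$ works for $k-1$. Then $\mathbf x_k(F)$ is independent, its span $U$ does not contain the unit vector $\mathbf e_k$, and at most one more vector is needed. Apply Lemma 2 to the two points
$$m!\sum_{E\in F}\mathbf x_k(E)\ \pm\ \mathbf e_k .$$
Neither lies in $U$. So if one lies in $C_k$, its decomposition contains a strategy whose vector is outside $U$, and we add that strategy to $F$.

If neither lies in $C_k$, we claim that $F$ already works for $k$. Suppose instead that $\mathbf x_k(D)\notin U$ for some $D$. Cancelling its first $k-1$ coordinates gives, for one choice of sign,
$$\pm\mathbf e_k=\beta\,\mathbf x_k(D)+\sum_{E\in F}\beta_E\,\mathbf x_k(E),\qquad\beta>0.$$
The vectors on the right are independent 0/1 vectors, so $|\beta_E|\le m!$ by Cramer's rule. One of the two points therefore lies in $C_k$, a contradiction. ∎

### A.4 Proof of Lemma 4

Scale $\mathbf z$ to be integral, and let $\mathbf v_1,\dots,\mathbf v_r$ be the basis of $W=\operatorname{span}C$ from Lemma 3. If $\mathbf z\notin W$, take $h$ vanishing on $W$ with $h(\mathbf z)=-1$. Otherwise put
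$$K=(m+1)!\,\|\mathbf z\|_\infty,\qquad \mathbf d=\sum_{i=1}^rK^i\,\mathbf v_i\in C .$$
For large $t$, the point $\mathbf z+t\mathbf d$ has positive coordinates in this basis. Hence $\{t:\mathbf z+t\mathbf d\in C\}=[t^*,\infty)$ for some $t^*>0$.

The number $t^*$ is the optimum of a linear program with the $m$ equations $\sum_Dq_D\mathbf x(D)-t\mathbf d=\mathbf z$ and nonnegative variables. By Cramer's rule, its numerator and denominator are at most $m!\,\|\mathbf d\|_\infty\|\mathbf z\|_\infty$. Bisection with Lemma 2, followed by continued-fraction rounding, thus finds $t^*$ exactly in polynomial time.

Decompose $\mathbf z^*=\mathbf z+t^*\mathbf d$ by Lemma 2, and let $F$ be the set of strategies with positive coefficients. Output any solution $h$ of the linear equations
$$h(\mathbf z)=-1,\qquad h(D)=0\quad\text{for all }D\in F.\tag{3}$$
The following two claims show that such an $h$ exists and is nonnegative on $C$.

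*Some solution of (3) is nonnegative on $C$.* The ray enters the polyhedral cone $C$ at $\mathbf z^*$. So one of the inequalities $h^*\ge0$ defining $C$ has $h^*(\mathbf z^*)=0$ and $h^*(\mathbf d)>0$. Then $h^*$ vanishes on $F$, and $h^*(\mathbf z)=-t^*h^*(\mathbf d)<0$. A positive multiple of $h^*$ solves (3).

*All solutions of (3) agree on $W$.* Let $U\subseteq W$ be the span of $\mathbf z$ and $\mathbf x(F)$. It suffices to show that $U=W$. Note that $\mathbf d=(\mathbf z^*-\mathbf z)/t^*\in U$. By Cramer's rule, the forms vanishing on $U$ have an integral basis with coefficients at most $m!\,\|\mathbf z\|_\infty$ in absolute value. If $U\neq W$, some form $g$ in this basis does not vanish on $W$. The integers $g(\mathbf v_i)$ are then not all zero, and each is less than $K$ in absolute value. Hence $g(\mathbf d)=\sum_iK^ig(\mathbf v_i)\ne0$, contradicting $\mathbf d\in U$. ∎

## B. Theorems in Sections 5 and 6

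### B.1 Proof of Theorem 3

Only the first statement remains. For each attack $A$, maximize $M^d(A,q)$ over mixed strategies $q$, subject to $M^a(A,q)\ge M^a(A',q)$ for all $A'\in\mathcal A$. The best solution over all $A$ is an SSE strategy [7]. The dual program minimizes $u$ subject to $\lambda\ge0$ and
$$u\ \ge\ M^d(A,D)+\sum_{A'\in\mathcal A}\lambda_{A'}\big(M^a(A,D)-M^a(A',D)\big)\quad\text{for all }D\in\mathcal D.$$
This program is feasible, and by (1) its constraints can be separated with $\mathrm{DOP}(S)$. Apply Theorem 1. If the dual is unbounded, the primal is infeasible and we discard $A$. Otherwise, by Remark 1 and duality, restricting $q$ to the returned strategies preserves the primal optimum. We solve this restricted program explicitly. ∎

### B.2 Proof of Theorem 4

Take three-element sets $T_1,\dots,T_r$ of positive integers. The targets are the members of the disjoint *blocks* $Q_j=\{j\}\times(T_j\cup\{0\})$. A set belongs to $\mathcal D$ if it contains every target $(j,0)$ and, for each $\tau>0$, at most one target of the form $(j,\tau)$. Let $S$ consist of the empty set, the singletons and the blocks. Maximizing $\sum_jx_{Q_j}(D)$ finds a largest family of disjoint triples, which is NP-hard [8].

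Now take a zero-sum game supported in $S$. Since $y_{Q_j}$ vanishes on $\mathcal D$ and $c=4$, its payoff is
$$M(A,D)=G(A,D)+\sum_j l_j\,\mathbb 1\{A=Q_j\}\,x_{Q_j}(D),$$
where $G$ collects the terms of (1) with $|V|\le1$. Let $M_j$ be the game obtained by raising to zero every negative $l_i$ with $i\ne j$. Then $M_j\ge M$ entrywise.

*Some $M_j$ has the same value as $M$.* Let $q$ be optimal in $M$, with value $v$. Suppose $G(Q_i,q)>v$ and $G(Q_j,q)>v$ for two distinct blocks. Exchanging $(i,0)$ and $(j,0)$ gives two attacks that are not blocks and whose payoffs sum to more than $2v$, which is impossible. So there is a $j$ with $G(Q_i,q)\le v$ for all $i\neq j$, and then $M_j(A,q)\le v$ for all $A$. Consequently, an optimal strategy of the game $M_j$ of least value is optimal in $M$.

*Each $M_j$ can be solved in polynomial time.* Section 4.1 needs only best responses to mixed attacks. In $M_j$, a best response minimizes a sum of costs of individual targets plus a charge for each fully defended block. The charges $w_i$ are nonnegative for $i\ne j$.

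Try all eight choices of $D\cap Q_j$. What remains is a minimum-cost flow problem. Each unused $\tau>0$ may send one unit to a block $Q_i$ with $i\neq j$ and $\tau\in T_i$, at the cost of target $(i,\tau)$. Each block $Q_i$ forwards two units to the sink for free and a third at cost $w_i\ge0$. An integral optimal flow gives the best response. ∎
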